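# WHICH COORDINATES MUST A MINIMAX ESTIMATOR OF A NORMAL MEAN USE?

Claude

*Autonomous unpublished manuscript*

Independent normal means with known variances are to be estimated under weighted squared error loss, each from its own observation and a prescribed set of others. It is shown that the usual estimator can be dominated if and only if some three coordinates may all use one another. Explicit minimax estimators are given in which, after the first three coordinates, each mean is estimated from the current and earlier observations alone. When the coordinates are ordered by their importance under a product normal prior, one of these has excess Bayes risk at most twelve times the largest importance, in every dimension. In the symmetric problem, the exact counterpart of the James–Stein constant $(p-2)^2$ for such ordered estimators is found; it is $p^2-2p\log p+O(p)$. Finally, for every fixed pattern with no such three coordinates and every nondegenerate product normal prior, the best Bayes gain under an excess risk $\varepsilon\to0$ is determined up to constants. It is a power of $\varepsilon$ or of an iterated logarithm of $1/\varepsilon$.

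## 1. Introduction.

Let $X_1,\dots,X_p$ be independent, with $X_i\sim\mathcal N(\theta_i,\sigma_i^2)$ and $\sigma_i^2$ known. The loss is $\sum q_i(\delta_i-\theta_i)^2$, where all $q_i>0$. An estimator will be described by its *gain* over $\delta^0(x)=x$,
$$\Delta(\theta,\delta)=R(\theta,\delta^0)-R(\theta,\delta),$$
so that $\delta$ is minimax precisely when $\Delta(\theta,\delta)\ge0$ for all $\theta$.

Let $\pi$ be the prior under which the $\theta_i$ are independent $\mathcal N(\mu_i,A_i)$, $A_i\ge0$, and let $\Delta(\pi,\delta)$ be the average gain. The Bayes rule $\delta_i^B=x_i-\sigma_i^2(x_i-\mu_i)/(\sigma_i^2+A_i)$ gains
$$q_i^*=q_i\sigma_i^4/(\sigma_i^2+A_i)$$
in the $i$th coordinate. We call $q_i^*$ the *importance* of that coordinate, and $\sum q_i^*-\Delta(\pi,\delta)$ the *cost* of $\delta$. With the indexing $q_1^*\ge\dots\ge q_p^*$, Berger (1982) constructed a minimax estimator $\delta^{MB}$, and showed that a simplified version of it costs at most $q_1^*+q_2^*$.

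In his Remark 2, Berger pointed to a drawback. Every observation enters every estimate, so a poor prior guess about a minor coordinate can spoil the estimate of a major one. He added that minimaxity makes some exposure to the third coordinate unavoidable.

**EXAMPLE 1.** Let $p=100$, $q_i=\sigma_i^2=A_i=1$ and $\mu=0$. Then $\delta^{MB}(x)=(1-\min\{\frac12,196/|x|^2\})x$. Suppose that the prior is right about the first 99 means. The Bayes gain available from them is $49.5$, but the gain of $\delta^{MB}$ tends to zero as $|\theta_{100}|\to\infty$.

This suggests two questions. Is exposure to the third coordinate *enough*? More generally, which observations must each estimate be allowed to use? The same questions arise when estimates must be issued as the data arrive, or when data may be shared only along the links of a network.

Call $\delta$ *ordered* if $\delta_i$ depends only on $x_1,\dots,x_{\max(i,3)}$. In Section 2 two ordered minimax estimators are constructed. Section 3 shows that, with coordinates indexed by importance, the second costs at most $q_1^*+q_2^*+10q_4^*$, which is optimal among ordered minimax estimators up to an absolute factor. The best ordered counterpart of the James–Stein risk formula in the symmetric problem is also found there. Section 4 treats arbitrary patterns of permitted dependence. Some remarks follow in Section 5.

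When every estimate may use every observation, the dividing line $p=3$ is due to Stein (1956). Tan (2015) gave a minimax estimator whose cost is at most the sum of the four largest importances throughout a scale class of priors, but each of its components uses all of the data. Berger and Dey (1983) asked whether disjoint groups of coordinates should be pooled. Estimation from current and earlier observations is the sequential compound problem of Samuel (1965); see also Greenshtein, Mansura and Ritov (2014). The guarantees there are asymptotic, whereas here $\delta^0$ is dominated at every $\theta$ and for every $p\ge3$. The formulation with an excess risk $\varepsilon$ is that of Hodges and Lehmann (1952). I know of no published treatment of it, or of exact domination, for general patterns of dependence.

## 2. The Ordered Minimax Estimators.

In this section and the next, $p\ge3$, $q_1^*\ge\dots\ge q_p^*$ and $q_{p+1}^*=0$. Put
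$$y_i=(x_i-\mu_i)/(\sigma_i^2+A_i)^{1/2},\qquad S_n=y_1^2+\dots+y_n^2 .$$
Marginally under $\pi$, the $y_i$ are independent standard normal. Given functions $h_i$ of $y_1,\dots,y_{\max(i,3)}$, consider
$$\delta_i(x)=x_i+\min\Big\{1,\frac{q_3^*}{q_i^*}\Big\}\frac{\sigma_i^2}{(\sigma_i^2+A_i)^{1/2}}\,h_i(y),\tag{2.1}$$
and write
$$u_i=-2\,\partial h_i/\partial y_i-h_i^2,\qquad W_n=u_1+\dots+u_n .$$
The first lemma is the device of Bhattacharya (1966), on which $\delta^{MB}$ also rests.

**LEMMA 1.** *Suppose that $h_i$ is locally Lipschitz in $y_i$ for almost all values of the other variables, and that $h_i^2$ and $\partial h_i/\partial y_i$ are integrable for every $\theta$. Then*
$$\Delta(\theta,\delta)\ \ge\ \sum_{i=1}^p\min(q_i^*,q_3^*)\,E_\theta u_i\ =\ \sum_{n=3}^p(q_n^*-q_{n+1}^*)\,E_\theta W_n,\tag{2.2}$$
*with equality if $q_1^*=q_3^*$.*

**PROOF.** Let $\lambda_i=\min\{1,q_3^*/q_i^*\}$. By the identity of Stein (1981), coordinate $i$ gains $q_i^*\lambda_iE_\theta(-2\,\partial h_i/\partial y_i-\lambda_ih_i^2)\ge q_i^*\lambda_iE_\theta u_i$. Now sum by parts. □

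It thus suffices to keep $W_n$ nonnegative for $n\ge3$. The first three coordinates can create a positive balance $W_3$. Each later coordinate may put at risk the balance that it inherits. Since $h_n$ is differentiated only in $y_n$, it may depend on the past in any measurable way. Such running potentials are familiar in online prediction; compare Takimoto and Warmuth (2000). The following inequality provides a suitable step.

**LEMMA 2.** *Let $s>0$, $b\ge\frac12$ and $h(y)=-(b-\frac12)y/(s+\frac12y^2)$. Then for all real $y$,*
$$\frac{b^2}{s}-2h'(y)-h(y)^2\ \ge\ \frac{b^2+2b-1}{s+y^2}.\tag{2.3}$$

**PROOF.** By scaling, take $s=1$. With $t=y^2$ and $c=b-\frac12$,
$$-2h'-h^2=\frac{2c-(c+c^2)t}{(1+t/2)^2}.$$
The left side of (2.3) minus the right side is therefore
$$\frac{t\,\{(1-bt)^2+2t\}}{(1+t)(2+t)^2}\ \ge0.\qquad\square$$

There are two natural ways of using this step. The first takes $s=S_{n-1}$. Define $b_3=1$ and $b_n=(b_{n-1}^2+2b_{n-1}-1)^{1/2}$, and let $\delta^{OJ}$ be (2.1) with
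$$h_i=-\frac{y_i}{S_3}\quad(i\le3),\qquad h_n=-\frac{(2b_{n-1}-1)\,y_n}{S_{n-1}+S_n}\quad(n\ge4).\tag{2.4}$$
Here $W_3=1/S_3$, so Lemma 2 gives $W_n\ge b_n^2/S_n$ by induction. Each $h_i^2$ and $|\partial h_i/\partial y_i|$ is at most a constant multiple of $1/S_3$, which is integrable.

The second way tunes $b$ and $s$ to the balance, so as to approach the Bayes choice $h_n=-y_n$. Let $\delta^{OB}$ be (2.1) with
$$h_i=-\frac{2y_i}{3+S_3}\quad(i\le 3),\qquad w_3=\frac{36}{(3+S_3)^2},\tag{2.5}$$
and, for $n\ge4$, writing $w=w_{n-1}$ and $s=(w+\frac12)^2/w$,
$$h_n=-\frac{w\,y_n}{s+\frac12y_n^2},\qquad w_n=\frac{w^2+3w+\frac14}{s+y_n^2}.\tag{2.6}$$
Differentiation shows that $W_3=w_3$. Lemma 2 with $b=w+\frac12$ then gives $W_n\ge w_n>0$. Also $w_n\le w+2$, $h_n^2\le w/2$ and $|\partial h_n/\partial y_n|\le1$, so all of these functions are bounded. Lemma 1 now yields the following theorem.

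**THEOREM 1.** *The estimators $\delta^{OJ}$ and $\delta^{OB}$ are ordered, and have smaller risk than $\delta^0$ at every $\theta$. Moreover,*
$$\Delta(\theta,\delta^{OJ})\ge\sum_{n=3}^p(q_n^*-q_{n+1}^*)\,b_n^2\,E_\theta S_n^{-1}.$$

Taking $\mu=0$ and $A_i=0$ gives a sequential form of the estimator of James and Stein (1961).

**COROLLARY 1.** *Let $q_i=\sigma_i^2=1$. Estimate $(\theta_1,\theta_2,\theta_3)$ by the three-dimensional James–Stein rule, and each later mean by*
$$\delta_n(x)=\Big\{1-\frac{2b_{n-1}-1}{2(x_1^2+\dots+x_{n-1}^2)+x_n^2}\Big\}x_n .$$
*Then $R(\theta,\delta)\le p-b_p^2\,E_\theta|X|^{-2}$ for every $\theta$ and every $p\ge3$. The rule does not depend on $p$.*

## 3. Evaluation of the Ordered Estimators.

Bounds for arbitrary competitors will come from the information inequality, used as in Hodges and Lehmann (1951) and Stein (1956). For any $\delta$ of finite risk, put
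$$z_i=\frac{x_i-\mu_i}{\sigma_i^2q_i^{1/2}},\quad \zeta_i=E_\theta z_i,\quad g_i=q_i^{1/2}(\delta_i-x_i),\quad\beta_i(\zeta)=E_\theta g_i .$$
The $\beta_i$ are smooth. Writing $\partial_i=\partial/\partial\zeta_i$, the gain in coordinate $i$ is
$$\Delta_i=-2\partial_i\beta_i-E_\theta g_i^2\ \le\ -2\partial_i\beta_i-\beta_i^2 .\tag{3.1}$$
For smooth $f$ of compact support, integration by parts gives
$$\int(-2\partial_i\beta_i-\beta_i^2)f^2\,d\zeta_i=\int(4\beta_if\,\partial_if-\beta_i^2f^2)\,d\zeta_i\le4\int(\partial_if)^2d\zeta_i .\tag{3.2}$$
Dilating $f$ makes the right side arbitrarily small while $\int f^2=1$.

**THEOREM 2.** *The cost of $\delta^{OB}$ is at most $q_1^*+q_2^*+10q_4^*$. Every ordered minimax estimator costs at least $q_1^*/1000$.*

**PROOF.** Expectations are taken under the marginal distribution of $y$. For $n\ge4$, integration by parts gives $Eu_n=1-E(h_n+y_n)^2$. Condition on the past, and put $w=w_{n-1}$. From (2.6),
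$$\frac1w-E\Big(\frac1{w_n}\Bigm|w\Big)=\frac1{w^2+3w+\frac14}\ge\frac1{(w+\frac32)^2}.\tag{3.3}$$

Next, $h_n+y_n=y_nm/(w+m)$, where $m=1+1/(4w)+y_n^2/2$. Weighting by $y_n^2$ turns the law of $y_n^2$ into $\chi_3^2$. Under that law $m$ has mean $\bar m=\frac52+1/(4w)$ and variance $\frac32$. The positive concave function $m/(w+m)$ lies below its tangent at $\bar m$, so
$$E\{(h_n+y_n)^2\mid w\}\le\Big(\frac{\bar m}{w+\bar m}\Big)^2+\frac32\,\frac{w^2}{(w+\bar m)^4}\le\frac{\frac{25}4+\frac32}{(w+\frac32)^2}.$$
The last step uses $\bar m/(w+\bar m)=(10w+1)/(4w^2+10w+1)\le5/(2w+3)$. Combining this with (3.3) and summing,
$$\sum_{n\ge4}E(h_n+y_n)^2\le\frac{31}4E\frac1{w_3}=\frac{31}4\cdot\frac76<10 .$$
Jensen's inequality gives $EW_3=Ew_3\ge1$. Hence, by (2.2), $\Delta(\pi,\delta^{OB})\ge\sum_{i\ge3}q_i^*-10q_4^*$.

Now let $\delta$ be any ordered minimax estimator. The sum $\Delta_1+\Delta_2+\Delta_3$ does not involve $\zeta_4,\dots,\zeta_p$. Integrating out these variables with (3.2) and widely dilated $f$ shows that the sum is nonnegative.

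Put $v=(\sigma_1^2+A_1)^{1/2}\sigma_1^{-2}(\delta_1-\delta_1^B)$, so that the cost is at least $q_1^*Ev^2$. Let $E'$ refer to the prior in which $\mu_1$ is increased by $2(\sigma_1^2+A_1)^{1/2}$; under it, $y_1$ has mean 2. Comparison with the Bayes rule for this prior gives
$$0\le q_1^*\{1-E'(v-2)^2\}+q_2^*+q_3^* .$$
Thus $E'(v-2)^2\le3$, and $E'v\ge2-\sqrt3$. By the Cauchy–Schwarz inequality, $(E'v)^2\le e^4Ev^2$. Finally, $(2-\sqrt3)^2e^{-4}>1/1000$. □

**EXAMPLE 1** (*continued*). Apply Theorem 2 to the first 99 coordinates. Their total gain under $\delta^{OB}$ is at least $43.5$, out of a possible $49.5$, whatever the value of $\theta_{100}$. The estimator is also minimax for the full problem.

We turn to $\delta^{OJ}$. In the symmetric problem, the James–Stein estimator has risk $p-(p-2)^2E_\theta|X|^{-2}$. To find what replaces $(p-2)^2$ for ordered estimators, define for $a>0$
$$\Lambda(a)=\inf_{0\ne f\in H^1(\mathbb R)}\frac{4\int f'^2+a\int f^2}{\int f(t)^2(1+t^2)^{-1}dt},\qquad\kappa_3=1,\quad\kappa_{n+1}=\Lambda(\kappa_n).$$

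**THEOREM 3.** *Let $q_i=\sigma_i^2=1$ and $p\ge3$. Some ordered estimator has risk exactly $p-\kappa_pE_\theta|X|^{-2}$. If $\kappa>\kappa_p$, no ordered estimator has risk at most $p-\kappa E_\theta|X|^{-2}$ for all $\theta$. Furthermore, $b_p^2\le\kappa_p$, and both $b_p$ and $\kappa_p^{1/2}$ equal $p-\log p+O(1)$.*

**PROOF.** Take $\mu=0$ and $A_i=0$, so that $x=y=z$.

The space $H^1$ embeds compactly in $L^2((1+t^2)^{-1}dt)$. The infimum defining $\Lambda(a)$ is therefore attained, by a positive solution of $-4f''+af=\Lambda(a)f/(1+t^2)$. The function $\gamma_a=2f'/f$ satisfies
$$a-2\gamma_a'-\gamma_a^2=\Lambda(a)/(1+t^2).$$
In particular $2\gamma_a'\le a-\gamma_a^2$. This forces $\gamma_a^2\le a$, since otherwise $\gamma_a$ would blow up at a finite point. Hence $\gamma_a'$ is bounded as well. In (2.4), replace $h_n$ for $n\ge4$ by
$$S_{n-1}^{-1/2}\,\gamma_{\kappa_{n-1}}\big(x_nS_{n-1}^{-1/2}\big).$$
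Then $W_n=\kappa_n/S_n$ identically, and Lemma 1 gives the first assertion.

For the second assertion, suppose that such an estimator exists. For $n\ge3$, let $\Gamma_n=\Delta_1+\dots+\Delta_n$, a function of $\theta^n=(\theta_1,\dots,\theta_n)$. We show by downward induction that
$$\Gamma_n\ge a_n/(|\theta^n|^2+p)\quad\text{for some constant }a_n>\kappa_n .\tag{3.4}$$
For $n=p$ this is Jensen's inequality. Assume it for $n+1$. Since $a_{n+1}>\Lambda(\kappa_n)$, there are $a_n>\kappa_n$ and a smooth $f\neq0$ of compact support with
$$4\int f'^2+a_n\int f^2\le a_{n+1}\int f^2/(1+t^2).$$
Fix $\theta^n$ and put $s=|\theta^n|^2+p$. Integrate $\Gamma_n+\Delta_{n+1}\ge a_{n+1}/(s+\theta_{n+1}^2)$ against $f(\theta_{n+1}/\sqrt s)^2$. By (3.1) and (3.2),
$$s\,\Gamma_n\int f^2+4\int f'^2\ge a_{n+1}\int f^2/(1+t^2),$$
which proves (3.4).

At $n=3$, (3.2) now gives $a_3\int f^2/(|\theta|^2+p)\le4\int|\nabla f|^2$ for all test functions on $\mathbb R^3$. Dilation removes the term $p$ from the denominator. As $a_3>1$, this contradicts the sharpness of the constant 4 in Hardy's inequality $\int f^2/|\theta|^2\le4\int|\nabla f|^2$ on $\mathbb R^3$.

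It remains to estimate $\Lambda$. Integrating (2.3), with $s=1$, against $f^2$ gives $\Lambda(a)\ge a+2\sqrt a-1$ for $a\ge1$. Hence $\kappa_n\ge b_n^2$. In the other direction, let $f^2$ be the normal density with mean 0 and variance $\tau=a^{-1/2}$. For large $a$,
$$\Lambda(a)\le\frac{a+1/\tau}{1-\tau+3\tau^2-15\tau^3}=a+2\sqrt a-1+O(a^{-1/2}).$$
Thus both $s_n=b_n$ and $s_n=\kappa_n^{1/2}$ increase by at least $\frac25$ at each step, and satisfy
$$s_{n+1}=s_n+1-1/s_n+O(s_n^{-2}).$$
Summing once gives $s_n=n+O(\log n)$. Summing again gives $s_n=n-\log n+O(1)$. □

**COMMENT.** In the symmetric problem, under any prior $\mathcal N_p(0,\tau I)$, the James–Stein estimator costs $2/(1+\tau)$. The rule of Corollary 1 costs at most $\{2\log p+O(1)\}/(1+\tau)$. Neither requires knowledge of $\tau$.

## 4. General Patterns of Dependence.

Now let $p\ge1$, with arbitrary indexing. A *pattern* $N$ is a family of sets with $i\in N_i\subset\{1,\dots,p\}$. We say that $i$ *sees* $j$ if $j\in N_i$. An *$N$-estimator* is one in which each $\delta_i$ depends only on the $x_j$ with $j\in N_i$. A *triangle* is a set of three indices, each of which sees the other two. Define
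$$V_N(\varepsilon)=\sup\{\Delta(\pi,\delta):\ \delta\text{ an $N$-estimator with }\Delta(\theta,\delta)\ge-\varepsilon\text{ for all }\theta\}.$$

The behavior of $V_N$ depends on how a small balance can be passed along and enlarged. A *chain* is a sequence of distinct indices $i_1,\dots,i_m$, each of which sees all of its predecessors. Step $t$ is *double* if some predecessor of $i_t$ sees all of $i_1,\dots,i_t$, and is *single* otherwise.

The *type* of a chain is computed step by step, starting from $(0,0)$ for the empty chain. A single step changes $(r,k)$ to $(r,k+1)$, and a double step changes it to $(r+1,0)$. The type of $N$ is the lexicographically largest type of its chains. Put
$$\rho_{r,k}(\varepsilon)=\{\log_{(r)}(1/\varepsilon)\}^{-1/2^k},$$
where $\log_{(r)}$ is the $r$-fold iterated logarithm and $\log_{(0)}x=x$. For small $\varepsilon$, these rates increase with the type.

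**THEOREM 4.** (a) *There is a minimax $N$-estimator with $\delta_i(x)\ne x_i$ on a set of positive measure if and only if $N_i$ contains a triangle. Some $N$-estimator dominates $\delta^0$ if and only if $N$ has a triangle.*

(b) *Suppose that $N$ has no triangle and is of type $(r,k)$, and that all $A_i>0$. Then, for all sufficiently small $\varepsilon>0$,*
$$c\,\rho_{r,k}(\varepsilon)\le V_N(\varepsilon)\le C\,\rho_{r,k}(\varepsilon).$$
*The positive constants $c$ and $C$ depend only on $p$ and the $q_i,\sigma_i^2,A_i$.*

**EXAMPLE 2.** In each of the following patterns, $\delta^0$ is admissible among $N$-estimators.

(i) If $p\ge3$ coordinates form a directed cycle, each seeing only itself and its predecessor, then $V_N(\varepsilon)\asymp\varepsilon^{1/4}$.

(ii) If data are shared along the edges of an undirected graph with at least one edge and no triangle, then $V_N(\varepsilon)\asymp1/\log(1/\varepsilon)$.

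(iii) If $p\ge2$ and each $i$ sees exactly those $j\le i+1$, every step of the chain $1,\dots,p$ after the first is double. Hence $V_N(\varepsilon)\asymp1/\log_{(p-1)}(1/\varepsilon)$. Thus a delay of one observation never permits domination, although the excess risk needed for a given small gain can be as small as the reciprocal of a tower of exponentials.

**PROOF OF THEOREM 4.** Necessity in (a) and the upper bound in (b) are proved in the Appendix. We give the constructions here, in the variables $z$ and $g$ of Section 3. If each $g_i$ is bounded and uniformly Lipschitz in $z_i$, then
$$\Delta(\theta,\delta)=E_\theta\,\mathcal U(g),\qquad\mathcal U(g)=-2\operatorname{div}g-|g|^2 .$$
The operator $\mathcal U$ is concave. Pointwise inequalities below hold almost everywhere.

Fix a chain. Let $K_t=\{z:|z_{i_1}|,\dots,|z_{i_t}|\le1\}$, with $K_0=\mathbb R^p$. Suppose that $g$ respects $N$ and satisfies $\varepsilon+\mathcal U(g)\ge\alpha1_{K_{t-1}}$, where $0<\alpha\le\frac13$. We shall find $h$, also respecting $N$, such that
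$$\mathcal U(h)\ge-\alpha1_{K_{t-1}}\ \text{ everywhere},\qquad\mathcal U(h)\ge\alpha'>0\ \text{ on }K_t .\tag{4.1}$$
Concavity then gives $\varepsilon+\mathcal U(\frac12g+\frac12h)\ge\frac12\alpha'1_{K_t}$.

*Single step.* We use a limited translation rule (Efron and Morris, 1971). Let the only nonzero component of $h$ be
$$h_{i_t}=-\tfrac12\sqrt\alpha\,\max\{-1,\min(z_{i_t},1)\}\,1_{K_{t-1}} .$$
Then (4.1) holds with $\alpha'=\frac12\sqrt\alpha$.

*Double step.* Let $j$ be a predecessor that sees all of $i_1,\dots,i_t$. Write $s=z_{i_t}$, $u=z_j$ and $L=8/\alpha\geq24$, and set
$$\phi(s,u)=1+\frac12\int_{-1}^1\log\{s^2+(|u-a|+L)^2\}\,da-\log(1+s^2+u^2).$$
Then $\phi\ge1$, and $\nabla\phi$ is bounded and Lipschitz. The function $\log\{s^2+(|u|+L)^2\}$ is harmonic off the line $u=0$, across which its $u$-derivative jumps by $4L/(s^2+L^2)$. Consequently
$$-\nabla^2\phi=\frac4{(1+s^2+u^2)^2}-\frac{2L}{s^2+L^2}\,1_{\{|u|<1\}} .$$
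Let $J$ be the indicator that $|z_l|\le1$ for all predecessors $l\ne j$. Take $(h_{i_t},h_j)=2J\,\nabla\log\phi$, with the other components zero. This respects $N$. As in Stein (1981),
$$\mathcal U(h)=-4J\,\nabla^2\phi/\phi\ \ge\ -(8/L)1_{K_{t-1}}=-\alpha1_{K_{t-1}}.$$
On $K_t$ we have $-\nabla^2\phi\ge\frac13$ and $\phi\le1+\log\{1+(L+2)^2\}$. Hence (4.1) holds with $\alpha'$ an absolute constant times $1/\log(1/\alpha)$.

Start from $g=0$ and $\alpha=\varepsilon$, and follow a chain of type $(r,k)$ and length $m$. The result is a $g$ with $\varepsilon+\mathcal U(g)\ge c'\rho_{r,k}1_{K_m}$. Its gain is at least $-\varepsilon$ at every $\theta$. Its average gain is at least $c'\rho_{r,k}P(K_m)-\varepsilon$, where $P$ is the marginal law of $z$. Since $\rho_{r,k}\ge\sqrt\varepsilon$, the lower bound in (b) follows.

For sufficiency in (a), use on a triangle $T$ the field $g_T=-2z_T/(3+|z_T|^2)$. It has $\mathcal U(g)=36/(3+|z_T|^2)^2>0$, so $\delta^0$ is dominated and each coordinate in $T$ is altered. If $T\subset N_i$ and $i\notin T$, one further single step, with $\varepsilon=0$ and $\alpha=\frac13$, gives a minimax estimator that alters $x_i$. □

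## 5. Concluding Remarks.

**REMARK 1.** In an ordered estimator, later observations enter earlier estimates through just three links: 1 sees 2, 1 sees 3, and 2 sees 3. Removing any one of them leaves no triangle, and then $\delta^0$ is the only minimax estimator. Exposure to the third coordinate is thus necessary, as Berger said. By Theorem 2 it is also sufficient for a cost of order $q_1^*$.

**REMARK 2.** The order of the coordinates may be fixed by time, with the $q_i^*$ not decreasing. In that case replace the first factor in (2.1) by $\tilde q_i/q_i^*$, where $\tilde q_i=\min\{q_j^*:j\le\max(i,3)\}$. The proof of Lemma 1 goes through with $\tilde q_n$ in place of $q_n^*$, so both estimators remain minimax. The cost bound of Theorem 2 is not claimed in this case.

**REMARK 3.** The numerical constants in Theorem 2 have not been optimized, and admissibility of the proposed estimators is not asserted. Theorem 4(b) concerns a fixed pattern. The best gain for a large pattern, with constants uniform in $p$, is left open.

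## Appendix. Completion of the Proof of Theorem 4.

Let $\delta$ be an $N$-estimator with $\Delta(\theta,\delta)\ge-\varepsilon$ for all $\theta$. Then $\beta_i$ depends only on the $\zeta_j$ with $j\in N_i$, and (3.1) gives
$$\sum_{i=1}^p(-2\partial_i\beta_i-\beta_i^2)\ge-\varepsilon .\tag{A1}$$
Below, $\varepsilon$ is small, and $\lesssim$ hides constants depending only on $p$.

Choose a test function $f$ on $\mathbb R$ with $\int f^2=1$ and $4\int f'^2\le\varepsilon$. For $T\subset\{1,\dots,p\}$, obtain $\beta_i^T$ by integrating $\beta_i$ against $f(\zeta_l)^2$ in every variable $l\notin T$. Put
$$P_T=p\varepsilon-2\sum_{i\in T}\partial_i\beta_i^T ,$$
regarded as a function on $\mathbb R^p$. Average (A1) in the same way, using (3.2) for the terms $l\notin T$ and Jensen's inequality for the rest. This gives
$$P_T\ge\sum_{i\in T}(\beta_i^T)^2\ge0 .\tag{A2}$$

Let $D(T)=\{i\in T:T\subset N_i\}$ be the set of members of $T$ that see all of $T$. For nonempty $T$, form the alternating sum of Hoeffding (1948):
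$$\sum_{U\subset T}(-1)^{|T\setminus U|}P_U=-2\sum_{i\in T}\partial_i\gamma_i,\qquad\gamma_i=\sum_{U:\,i\in U\subset T}(-1)^{|T\setminus U|}\beta_i^U .$$
If $i$ fails to see some $l\in T$, then $\beta_i^U=\beta_i^{U\cup\{l\}}$, so $\gamma_i=0$. Thus only the $i\in D(T)$ contribute. By (A2), $\gamma_i^2\le2^p\sum_{U\subset T}P_U$.

Multiply the alternating sum by $w^2$, where $w$ is Lipschitz with compact support in $\mathbb R^p$, and integrate by parts. Then apply
$$4|\gamma_iw\,\partial_iw|\le\lambda\gamma_i^2w^2+4\lambda^{-1}(\partial_iw)^2,\qquad\lambda=(p\,2^{p+1})^{-1}.$$
Absorbing $\frac12\int P_Tw^2$ on the left leaves
$$\int P_Tw^2\ \lesssim\ \sum_{U\subsetneq T}\int P_Uw^2+\sum_{i\in D(T)}\int(\partial_iw)^2 .\tag{A3}$$

Let $\rho_T$ be the rate $\rho_{r,k}(\varepsilon)$ for the largest type of a chain contained in $T$. Thus $\rho_\emptyset=\varepsilon$, and $\rho_U\le\rho_T$ when $U\subset T$.

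**LEMMA 3.** *Suppose that $T$ contains no triangle. Then $\int_KP_T\lesssim\rho_T$ for every unit cube $K$. The same bound holds for every box with one side of length $1/\rho_T$, in a direction $i\in D(T)$, and all other sides of length 1.*

**PROOF.** We use induction on $|T|$, the case $T=\emptyset$ being immediate. By translation, center the cube or box at the origin. Let $\chi$ be a Lipschitz function with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. The members of $D(T)$ see one another, so $|D(T)|\le2$.

*Case 1: $D(T)$ is empty.* Apply (A3) with $w=\prod_l\chi(\zeta_l)$. There is no gradient term, and the induction hypothesis bounds the other terms.

*Case 2: $D(T)=\{i\}$.* Any chain in $T\setminus\{i\}$ can be extended by $i$, so $\rho_{T\setminus\{i\}}\le\rho_T^2$. Put $L=1/\rho_T$ and $w=\chi(\zeta_i/L)\prod_{l\ne i}\chi(\zeta_l)$. The gradient term in (A3) is $\lesssim1/L=\rho_T$.

If $i\notin U$, cover the support of $w$ by $O(L)$ unit cubes to get $\int P_Uw^2\lesssim L\rho_T^2=\rho_T$. If $i\in U\subsetneq T$, then $i\in D(U)$ and $1/\rho_U\ge L$. The support is then covered by boundedly many of the long boxes for $U$, so $\int P_Uw^2\lesssim\rho_U\le\rho_T$. Hence $\int P_Tw^2\lesssim\rho_T$, which proves both assertions.

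*Case 3: $D(T)=\{i,j\}$.* A chain of largest type in $T\setminus\{i\}$ contains $j$, since otherwise it could be extended by $j$. Appending $i$ to it is therefore a double step. The same holds with $i$ and $j$ exchanged. Hence
$$1/\log(1/\alpha)\lesssim\rho_T,\qquad\text{where }\alpha=\max(\rho_{T\setminus\{i\}},\rho_{T\setminus\{j\}}).\tag{A4}$$

Put $L=\alpha^{-1/5}$. We use the logarithmic cutoff associated with recurrence in the plane (compare Brown, 1971). Let $\psi(t)$ equal 1 for $t\le L$, equal $\log(L^2/t)/\log L$ for $L\le t\le L^2$, and vanish thereafter. Take
$$w=\psi\big((\zeta_i^2+\zeta_j^2)^{1/2}\big)\prod_{l\ne i,j}\chi(\zeta_l).$$
Then $\int\{(\partial_iw)^2+(\partial_jw)^2\}\lesssim1/\log L$, and the support of $w$ is covered by $O(L^4)$ unit cubes.

If $U\subset T$ omits $i$ or $j$, the induction hypothesis gives $\int P_Uw^2\lesssim L^4\alpha=\alpha^{1/5}$. If $\{i,j\}\subset U\subset T$, then $D(U)=\{i,j\}$, because there is no triangle. Apply (A3) to the sets of this second kind in order of increasing size, always with the same $w$. This gives
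$$\int P_Tw^2\lesssim\alpha^{1/5}+1/\log L\lesssim\rho_T .$$
Finally, (A4) shows that $1/\rho_T\le L$ for small $\varepsilon$. Thus $w=1$ on the cube or box in question. □

For the upper bound in (b), take $T=\{1,\dots,p\}$. Then $\Delta(\theta,\delta)\le P_T$ by (3.1). Since all $A_i>0$, the prior density of $\zeta$ has summable suprema over the unit lattice cubes. Lemma 3 therefore gives $\Delta(\pi,\delta)\le C\rho_{r,k}(\varepsilon)$.

For necessity in (a), let $\delta$ be minimax, and suppose that $T=N_i$ contains no triangle. Then (A1) holds for every $\varepsilon>0$, and $\beta_i^T=\beta_i$. By (A2) and Lemma 3, $\int_K\beta_i^2\lesssim\rho_T(\varepsilon)$ for every unit cube $K$. Letting $\varepsilon\to0$ gives $\beta_i\equiv0$. By completeness of the normal family, $\delta_i(x)=x_i$ almost everywhere. If $N$ has no triangle, this applies to every $i$, so $\delta^0$ cannot be dominated. □
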